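# MULTISTAGE ROBUST OPTIMIZATION WITH RAMPING AND STATE-SPACE REPRESENTABLE UNCERTAINTY: AN ETH-TIGHT TRADE-OFF BETWEEN TIME AND ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns $T$-period robust linear programs whose uncertain right-hand sides are read along a path in a layered graph of width $W$, and whose periods are coupled only by symmetric, time-invariant ramping limits or ramping costs. The dimension and the linear constraints within each period are arbitrary. An algorithm has *factor* $\alpha$ if it certifies, for a system that ramps $\alpha$ times more easily, a worst-case cost no larger than the multistage optimum of the original system. When ramping is priced by a norm, our algorithms are $\alpha$-approximations in the usual sense. By a reduction to two-stage problems on enlarged graphs, we obtain factor $2r-1$ in time $W^{O(T^{1/r})}$, up to a polynomial, for every fixed $r$. Under the Exponential Time Hypothesis (ETH), no constant factor below $2r+1$ can be certified in time $2^{O(T^{1/r-\eta})}$, up to a polynomial, for any $\eta>0$, even when $W$ is bounded. The best exponent of $T$ is thus determined for every constant factor, and it changes exactly at the odd integers. Under the same hypothesis, the best factor in quasi-polynomial time has order $\log T/\log\log T$. For ramping limits, polynomial time gives $T^\eta$ for every $\eta>0$ but, under ETH, not $T^{o(1)}$.

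**Keywords.** Robust optimization, multistage optimization, ramping constraints, approximation algorithms.

**Mathematics Subject Classification.** 90C47, 90C39, 68Q17.

## 1. INTRODUCTION

We study multistage robust optimization problems with the following three features.

(i) The uncertainty set is *state-space representable* in the sense of Minoux [17]. A directed graph $G=[V,U]$ has layers $V_0=\{s\},V_1,\dots,V_{T+1}$, with $T\ge2$. Its arcs join consecutive layers, and every node lies on a path from $s$ to $V_{T+1}$. Such a path $\omega=(v_0,\dots,v_{T+1})$ is a *scenario*. The *width* is $W=\max_t|V_t|$.

(ii) In period $t=1,\dots,T$, a decision $x_t\in\mathbb R^n$ is taken with knowledge of $v_0,\dots,v_t$. The arc $e=(v_t,v_{t+1})$ is then revealed, and one pays
$$c_e(x_t)=\min_y\{q_t^\top y:\ F_tx_t+H_ty\le b(e)\}.\tag{1.1}$$
This value is assumed nonnegative, and is $+\infty$ if the system is infeasible. If $b(e)$ depends only on the head of $e$, the decision precedes the observation of the load, as in [17]. If it depends only on the tail, the decision follows that observation.

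(iii) The periods are coupled only by a cost $\rho(x_t-x_{t-1})$, with $x_0$ given. The function $\rho:\mathbb R^n\to[0,+\infty]$ is convex polyhedral, is given by a linear program, and is the same in all periods. It satisfies $\rho(0)=0$ and $\rho(-z)=\rho(z)$.

Two cases are of particular interest. With *ramping limits*, $\rho(z)=0$ if $\|z\|_\infty\le1$ and $\rho(z)=+\infty$ otherwise. After scaling, this gives each production unit its own limit. With *ramping costs*, $\rho(z)=\|z\|_1$.

A *strategy* $x$ specifies each $x_t$ as a function of $v_0,\dots,v_t$. For $\alpha\ge1$, let
$$C_\alpha(x,\omega)=\sum_{t=1}^T\Big[c_{v_tv_{t+1}}(x_t)+\rho\Big(\frac{x_t-x_{t-1}}{\alpha}\Big)\Big],\qquad \mathrm{OPT}(\alpha)=\min_x\max_\omega C_\alpha(x,\omega).\tag{1.2}$$
The problem to be solved is $\mathrm{OPT}=\mathrm{OPT}(1)$. Its input size is denoted by $N$.

Minoux showed that the two-stage version with separable recourse, in which all $x_t$ are fixed in advance, is polynomially solvable in any dimension. He could compare it with optimal strategies only after aggregating the system into a single unit, since dynamic programming becomes impracticable when the dimension grows. He proposed the relation between the two versions as a subject for further work. The underlying question is whether a small state space *for the uncertainty* makes the multistage problem tractable when the state space *of the system* is large.

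We say that an algorithm has **factor $\alpha$** if it returns a value $Z\in[0,+\infty]$ with
$$\mathrm{OPT}(\alpha)\le Z\le \mathrm{OPT}.\tag{1.3}$$
When $Z$ is finite, our algorithms also return a strategy with $C_\alpha(x,\omega)\le Z$ in every scenario.

- With ramping limits, this strategy meets all constraints within the periods, has worst-case cost at most OPT, and ramps at most $\alpha$ times too fast. Some such relaxation is needed, since deciding whether OPT is finite in polynomial time would imply P = NP (Section 4.2).
- When $\rho$ is a norm, the true worst-case cost of this strategy is at most $\alpha\,\mathrm{OPT}$.

Our lower bounds apply to all algorithms that return such a value $Z$. They do not concern heuristics that output a strategy without a guaranteed cost.

**Theorem 1.1.** *Fix $\alpha\ge1$, and let $r$ be the integer with $2r-1\le\alpha<2r+1$.*

*(a) For problems satisfying (i)–(iii), factor $\alpha$ can be obtained in time $W^{O(T^{1/r})}N^{O(1)}$.*

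*(b) Under ETH, factor $\alpha$ cannot be obtained in time $2^{O(T^{1/r-\eta})}N^{O(1)}$ for any $\eta>0$. This holds for ramping limits and for ramping costs, even when $W$ is bounded by a constant depending on $\alpha$.*

For graphs of bounded width, the best running time is therefore $2^{T^{1\pm o(1)}}$ for $1\le\alpha<3$, $2^{T^{1/2\pm o(1)}}$ for $3\le\alpha<5$, and so on, up to a polynomial in $N$. Table 1 gives the results for growing factors.

TABLE 1. Growing factors. Running times are stated up to $N^{O(1)}$. The lower bounds in the last two rows are for ramping limits.

| Factor | Obtained in time | Excluded under ETH |
|---|---|---|
| $O(\log T/\log\log T)$ | $W^{O(\log^2T)}$ | factor $o(\log T/\log\log T)$ in quasi-polynomial time |
| $(\log T)^\beta$, fixed $\beta>1$ | $W^{O(\log T/\log\log T)}$ | time $W^{o(\log T/\log\log T)}$ |
| $T^\eta$, fixed $\eta>0$ | polynomial | factor $T^{o(1)}$ in polynomial time |

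Section 2 reviews earlier work. Section 3 reduces the multistage problem to two-stage problems, and Section 4 proves the lower bounds. Section 5 applies the results to energy management with many units. One construction is deferred to the Appendix. Logarithms are in base 2.

## 2. KNOWN APPROACHES AND RELATED IDEAS

### 2.1. DYNAMIC PROGRAMMING

Recursions over the joint state of the system and of the uncertainty are developed in [16, 17]. They require a system state of small dimension. The complexity bounds for dual dynamic programming also grow exponentially with $n$ [13, 25]. For metrical task systems with Markov requests, Coester and Tudose [8] compute near-optimal policies in time polynomial in the number of points of the metric space. After discretization, that number would be exponential in $n$ here.

### 2.2. DECISION RULES AND ONLINE ALGORITHMS

Affine rules [2] are optimal in certain one-dimensional problems [4], and are used for robust dispatch with ramping limits in [15]. Guigues, Juditsky and Nemirovski [10] optimize over sums of functions of a few consecutive observations. Castro, Bodur and Song [6] aggregate decisions according to recent Markov states. These methods are applicable in high dimension, but come without a general bound on their loss in (1.2).

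When $\rho$ is a norm, one may ignore $G$ and use an online algorithm for chasing convex functions. The resulting ratio depends polynomially on $n$, and this is unavoidable for online algorithms [23].

We know of no earlier guarantee for (1.2) that is independent of $n$ and sublinear in $T$.

### 2.3. IDEAS TAKEN FROM ELSEWHERE

Aggregating decisions by conditional expectation is classical [24]. Its combination with a minimax argument is used for online algorithms in [12]. The two families of trees in Section 3.3 are versions of the dual constructions of Bentley and Saxe [3]; see also [9].

Keeping logarithmically many intermediate nodes of a path recalls the recursive greedy method of Chekuri and Pál [7]. Belgi and Nutov [1], building on work of Hajiaghayi and Yun, obtain polynomial-time algorithms for orienteering by rewriting histories. They bound the total amount rewritten, whereas ramping limits require a bound in every period.

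Our lower bounds start from the theorem of Moshkovitz and Raz [19] and from the variable-splitting reduction of Pătraşcu and Williams [20].

## 3. REDUCTION TO TWO-STAGE PROBLEMS

### 3.1. CHECKPOINT TREES

We consider decisions that depend only on the nodes visited in a few periods. These periods are managed as a stack.

A *checkpoint tree* gives each period $t\in\{1,\dots,T\}$ a parent $p(t)\in\{0,\dots,t-1\}$. Writing $\mathcal A(0)=\{0\}$ and $\mathcal A(t)=\{t\}\cup\mathcal A(p(t))$, we require
$$p(t)\in\mathcal A(t-1)\qquad(t=1,\dots,T).\tag{3.1}$$
The *depth* of the tree is $\max_t|\mathcal A(t)|-1$. Its *congestion* is the maximum over $u$ of the number of periods $t$ with $p(t)<u\le t$. We put
$$\ell_t=2(t-p(t))-1.$$

The *memory* in period $t$ is $S_t=(v_u)_{u\in\mathcal A(t)}$. It contains $v_t$. It determines $S_u$ for every $u\in\mathcal A(t)$. By (3.1), it is determined by $S_{t-1}$ and $v_t$.

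A *plan* $\xi$ assigns a vector of $\mathbb R^n$ to every memory that occurs in some scenario, with $\xi(S_0)=x_0$. For a given $\alpha$, define
$$L(\xi,\omega)=\sum_{t=1}^T\Big[c_{v_tv_{t+1}}(\xi(S_t))+\frac{\ell_t}{\alpha}\,\rho\Big(\frac{\xi(S_t)-\xi(S_{t-1})}{\ell_t}\Big)\Big],\qquad Z(p)=\min_\xi\max_\omega L(\xi,\omega).\tag{3.2}$$
This is a two-stage problem whose here-and-now variable is the whole table $\xi$. As in [17, Prop. 3.1], its objective is a longest path.

**Proposition 3.1.** *If $p$ has depth at most $k$, then $Z(p)$ is the value of a linear program with at most $W^{k-1}|U|$ blocks of constraints, each of the size of the data of one period.*

*Proof.* Let $G_p$ be the graph whose nodes are the memories and a sink. A memory $S$ of period $t$ has one outgoing arc for each successor in $G$ of its node $v_t$. This arc leads to the updated memory $S'$ if $t<T$, and to the sink if $t=T$. There are at most $W^{k-1}|U|$ arcs, and the paths from $S_0$ to the sink correspond bijectively to the scenarios.

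Give this arc $a$ the weight $w_a(\xi)$ consisting of the $c$-term of period $t$ in (3.2), if $t\ge1$, and the $\rho$-term of period $t+1$, if $t<T$. Then $L(\xi,\omega)$ is the weight of the path of $\omega$. Hence $Z(p)$ is the minimum of $\pi(S_0)$ subject to $\pi(\text{sink})=0$ and $\pi(S)\ge w_a(\xi)+\pi(S')$ for all arcs $a=(S,S')$. These constraints become linear when each arc has its own copy of the auxiliary variables defining $c_e$ and $\rho$. □

### 3.2. COMPARISON WITH THE OPTIMAL STRATEGY

A plan discards most of the history. The next result shows that the congestion bounds the resulting loss, whatever the dimension.

**Proposition 3.2.** *If $p$ has congestion at most $\kappa$ and $\alpha\ge2\kappa-1$, then $Z(p)\le\mathrm{OPT}$.*

*Proof.* Assume that OPT is finite, and let $x^*$ be an optimal strategy. Let $\Phi$ be the polytope of unit flows from $S_0$ to the sink of $G_p$. Let $\Xi$ be the set of plans for which all weights $w_a$ are finite.

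*Step 1.* Let $\varphi\in\Phi$ be positive on every arc. We construct $\xi\in\Xi$ with $\sum_a\varphi_aw_a(\xi)\le\mathrm{OPT}$.

Consider the Markov chain on $G_p$ that leaves each node with probabilities proportional to $\varphi$. It uses arc $a$ with probability $\varphi_a$, and it generates a random scenario $\omega$. Let $X_t$ be the decision of $x^*$ in period $t$ of this scenario, let $\Delta_t=X_t-X_{t-1}$, and set
$$\xi(S_t)=\mathbb E[X_t\mid S_t].$$

The vector $X_u$ is a function of $S_0,\dots,S_u$. Given $S_u$, it is therefore independent of the later moves of the chain. Since $S_t$ determines $S_u$ for $u\in\mathcal A(t)$, we obtain
$$\mathbb E[X_t\mid S_t,v_{t+1}]=\xi(S_t),\qquad \mathbb E[X_u\mid S_t]=\xi(S_u)\quad(u\in\mathcal A(t)).\tag{3.3}$$
The first identity and Jensen's inequality give
$$\mathbb E\,c_{v_tv_{t+1}}(\xi(S_t))\le\mathbb E\,c_{v_tv_{t+1}}(X_t).$$

The period $p(t)$ belongs to both $\mathcal A(t)$ and $\mathcal A(t-1)$. By the second identity, $X_{p(t)}$ has the same conditional expectation given $S_t$ and given $S_{t-1}$. Thus
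$$\xi(S_t)-\xi(S_{t-1})=\sum_{u=p(t)+1}^{t}\mathbb E[\Delta_u\mid S_t]-\sum_{u=p(t)+1}^{t-1}\mathbb E[\Delta_u\mid S_{t-1}].$$
The right-hand side has $\ell_t$ terms. Since $\rho$ is convex and even,
$$\ell_t\,\mathbb E\,\rho\Big(\frac{\xi(S_t)-\xi(S_{t-1})}{\ell_t}\Big)\le\sum_{u=p(t)+1}^{t}\mathbb E\,\rho(\Delta_u)+\sum_{u=p(t)+1}^{t-1}\mathbb E\,\rho(\Delta_u).\tag{3.4}$$

Sum (3.4) over $t$. A given $u$ occurs once for $t=u$, and twice for each other $t$ with $p(t)<u\le t$. It therefore occurs at most $2\kappa-1\le\alpha$ times. It follows that
$$\sum_a\varphi_aw_a(\xi)=\mathbb E\,L(\xi,\omega)\le\mathbb E\,C_1(x^*,\omega)\le\mathrm{OPT}.$$
All $\varphi_a$ are positive, so $\xi\in\Xi$.

*Step 2.* A positive flow $\varphi^\circ$ exists, so $\Xi$ is a nonempty polyhedron. The function $\sum_a\varphi_aw_a(\xi)$ is finite and continuous on $\Xi\times\Phi$, convex in $\xi$ and linear in $\varphi$. Since $\Phi$ is compact, the minimax theorem [22, Cor. 37.3.2] gives
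$$Z(p)=\sup_{\varphi\in\Phi}\ \inf_{\xi\in\Xi}\ \sum_a\varphi_aw_a(\xi).$$
For any $\varphi\in\Phi$ and $0<\varepsilon<1$, apply Step 1 to $(1-\varepsilon)\varphi+\varepsilon\varphi^\circ$. As the weights are nonnegative, the infimum for $\varphi$ is at most $\mathrm{OPT}/(1-\varepsilon)$. Let $\varepsilon\to0$. □

### 3.3. TWO FAMILIES OF TREES

A plan may make a large move in a period where $\ell_t$ is large. We will average plans whose large moves occur at different times.

**Proposition 3.3.** *Let $r\ge1$ be an integer and $D=\lceil T^{1/r}\rceil$. For each of the pairs*
$$\text{(a)}\ \ (k,\kappa)=(rD,\,r),\qquad\qquad\text{(b)}\ \ (k,\kappa)=(r,\,rD),$$
*there is an explicit family of $D^{r-1}$ checkpoint trees of depth at most $k$ and congestion at most $\kappa$ such that, for each $t$, the mean of $\ell_t$ over the family is at most $2\kappa-1$.*

*Proof.* The trees are indexed by $\theta\in\{0,\dots,D^{r-1}-1\}$. The *level* of a period $t\ge1$ is the largest $j\le r-1$ such that $D^j$ divides $t+\theta$. Period 0 has level $+\infty$. We use two facts.

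- For uniform $\theta$, a given period has level $j$ with probability at most $D^{-j}$.
- An interval of $\{1,\dots,T\}$ with no period of level above $j$ contains at most $D$ periods of level $j$. For $j<r-1$, this is because any $D$ consecutive multiples of $D^j$ include a multiple of $D^{j+1}$. For $j=r-1$, it follows from $T\le D^r$.

In family (a), $p(t)$ is the latest earlier period whose level is at least that of $t$. In family (b), it is the latest earlier period whose level is strictly greater. In both cases, $p(t)<u<t$ implies $p(u)\ge p(t)$. Following parents from $t-1$ therefore leads to $p(t)$, which proves (3.1).

(a) Two periods $t<t'$ of equal level satisfy $p(t')\ge t$, so the intervals $(p(t),t]$ and $(p(t'),t']$ are disjoint. The congestion is thus at most $r$. The members of $\mathcal A(t)$ of level $j$ span an interval with no higher level, so there are at most $D$ of them. The depth is thus at most $rD$. A period of level $j$ has $t-p(t)\le D^j$, so the mean of $t-p(t)$ is at most $r$.

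(b) Levels increase strictly from child to parent, so the depth is at most $r$. Fix $u$ and $j$. The periods $t$ of level $j$ with $p(t)<u\le t$ all lie in $(p(t'),t']$, where $t'$ is the last of them. This interval has no higher level, so there are at most $D$ such periods. The congestion is thus at most $rD$. A period of level $j$ has $t-p(t)\le D^{j+1}$, so the mean of $t-p(t)$ is at most $rD$. □

### 3.4. THE ALGORITHM

**Theorem 3.4.** *Assume (i)–(iii). Let $1\le r\le\lceil\log T\rceil$ and $D=\lceil T^{1/r}\rceil$. Then*

*(a) factor $2r-1$ can be obtained in time $W^{O(rD)}N^{O(1)}$;*

*(b) factor $2rD-1$ can be obtained in time $W^{O(r)}N^{O(1)}$.*

*When the returned value $Z$ is finite, the algorithm also returns a strategy with $C_\alpha(x,\omega)\le Z$ for all $\omega$, where $\alpha$ is the stated factor.*

*Proof.* Take the corresponding family $(p^\theta)$ of Proposition 3.3 and let $\alpha=2\kappa-1$. The family has $M=D^{r-1}\le2^{r-1}T\le T^2$ members. Solve (3.2) for each of them, and let $Z$ be the mean of the optimal values. Proposition 3.1 gives the running time, and Proposition 3.2 gives $Z\le\mathrm{OPT}$.

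If $Z=+\infty$, then (1.3) holds. Otherwise let $\xi^\theta$ be the optimal plans, and define the strategy
$$x_t=\frac1M\sum_\theta\xi^\theta(S_t^\theta).$$
Put $J_t^\theta=\xi^\theta(S^\theta_t)-\xi^\theta(S^\theta_{t-1})$. Then
$$\frac{x_t-x_{t-1}}\alpha=\sum_\theta\frac{\ell^\theta_t}{M\alpha}\cdot\frac{J^\theta_t}{\ell^\theta_t}.$$
The coefficients $\ell_t^\theta/(M\alpha)$ sum to at most 1. Convexity and $\rho(0)=0$ give
$$\rho\Big(\frac{x_t-x_{t-1}}\alpha\Big)\le\frac1M\sum_\theta\frac{\ell^\theta_t}\alpha\,\rho\Big(\frac{J^\theta_t}{\ell^\theta_t}\Big).$$
The functions $c_e$ are also convex. Hence, in every scenario, $C_\alpha(x,\omega)$ is at most the mean of the values $L(\xi^\theta,\omega)$, which is at most $Z$. □

Since $\mathrm{OPT}(\alpha)$ is nonincreasing in $\alpha$, part (a) proves Theorem 1.1(a). Bounded values of $T$ are handled exactly by taking $r=1$.

The three upper bounds in Table 1 follow, respectively, from (a) with $r=\lceil\log T/\log\log T\rceil$, from (b) with $r=\lceil\log T/((\beta-1)\log\log T)\rceil$, and from (b) with a fixed $r>1/\eta$. The choice $D=2$ gives factor $O(\log T)$ in time $W^{O(\log T)}N^{O(1)}$, which is polynomial when $W$ is bounded.

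## 4. MATCHING LOWER BOUNDS

ETH states that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be solved in time $2^{\delta\nu}$. By sparsification, $\nu$ may equally denote the number of clauses [11]. The strong hypothesis SETH excludes time $2^{(1-\delta)\nu}$, for every $\delta>0$, for CNF formulas with $\nu$ variables and polynomially many clauses.

In all the instances below, the functions $c_e$ take only the values 0 and $+\infty$. The last layer $V_{T+1}$ is a single node, and $b(e)$ depends only on the tail of $e$. With ramping costs we then have $\mathrm{OPT}(\alpha)=\mathrm{OPT}/\alpha$, so the bounds also apply to approximating OPT in the usual sense.

### 4.1. A CONVEX TEST

A *projection game* consists of a bipartite graph with sides $I$ and $J$, edge set $E$, two alphabets $\Sigma'$ and $\Sigma$, and a map $\pi_e:\Sigma'\to\Sigma$ for each edge. Label $I$ from $\Sigma'$ and $J$ from $\Sigma$. An edge $e=(i,j)$ is satisfied if $\pi_e$ maps the label of $i$ to that of $j$. The *value* of the game is the largest fraction of edges that a labeling can satisfy.

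We use the following theorem of Moshkovitz and Raz [19], in the bi-regular form stated in [18]. For every fixed $\varepsilon>0$, a 3-CNF formula with $\nu$ clauses can be transformed in polynomial time into a bi-regular projection game of size $\nu^{1+o(1)}$, with alphabet sizes bounded in terms of $\varepsilon$. Its value is 1 if the formula is satisfiable, and at most $\varepsilon$ otherwise.

Write $J=\{1,\dots,h\}$. By taking disjoint copies, we may assume $h\ge\max(2,|\Sigma|)$. Let $P$ be the simplex of probability vectors on $\Sigma$, with vertices $\mathbf e(\sigma)$. For $z=(z_1,\dots,z_h)\in P^h$, define
$$f(z)=\frac1{|E|}\sum_{i\in I}\ \max_{\sigma\in\Sigma'}\ \sum_{e=(i,j)\in E}z_j(\pi_e(\sigma)).$$
The condition $f(z)\le\varepsilon$ is a linear system with one auxiliary variable for each $i\in I$.

**Lemma 4.1.** *If the formula is unsatisfiable, then $f\le\varepsilon$ on $P^h$. If it is satisfiable, there are letters $\sigma_1^*,\dots,\sigma_h^*$ such that $f(z)\ge\frac1h\sum_jz_j(\sigma_j^*)$ on $P^h$. In that case*
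$$f(z)\le\varepsilon\quad\Longrightarrow\quad\sum_{j=1}^h\|z_j-\mathbf e(\sigma_j^*)\|_1\ge2(1-\varepsilon)h.$$

*Proof.* The function $f$ is convex, so its maximum is attained at a vertex of $P^h$. This maximum is the value of the game, which proves the first claim.

For the second, take a labeling that satisfies all edges, and let $\sigma_j^*$ be the label of $j$. Use the label of $i$ in each maximum, and recall that all vertices of $J$ have the same degree. The last claim follows from $\|z_j-\mathbf e(\sigma)\|_1=2(1-z_j(\sigma))$. □

### 4.2. CONSTANT AND LOGARITHMIC FACTORS

We build an instance in which the decisions must keep a record of the scenario. Writing the record requires speed 1. If the formula is satisfiable, some scenario forces almost all of the record to be rewritten $r$ times, and each rewriting adds almost 2 to the average speed.

Fix integers $K\ge2$ and $r\ge1$. Let $\varepsilon=1/K$ and $T=K^2h^r$.

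For $j=1,\dots,r$, divide the horizon into consecutive *cells* of level $j$, each of length $K^2h^{j-1}$. Group these cells, $h$ at a time, into consecutive *blocks* of level $j$. For $j<r$, a block of level $j$ is a cell of level $j+1$.

A scenario assigns a letter of $\Sigma$ to each cell. Formally, $V_t=\Sigma^r$ lists the letters of the $r$ cells containing $t$. The arcs from $V_t$ to $V_{t+1}$ are those that preserve the letter of every cell containing both periods. Thus $W=|\Sigma|^r\le T$.

The recourse variables of period $t$ include a vector $z_t(C)\in P$ for every cell $C$. They are subject to two conditions.

(R1) For each cell $C$ containing $t$, $z_t(C)$ is the vertex of $P$ given by the letter of $C$.

(R2) For each block, with cells $C_1,\dots,C_h$, we have $f(z_t(C_1),\dots,z_t(C_h))\le\varepsilon$.

The node $v_t$ enters only through the right-hand side of (R1). The *faithful* choice of $z_t$ uses the true letter for each cell that has begun by period $t$, and a fixed letter for all other cells.

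For $1\le u<t$, let $C(u,t)$ be the largest cell that contains $u$ but not $t$. Put
$$\delta(u,t)=\|z_t(C(u,t))-z_{t-1}(C(u,t))\|_1,$$
with $\delta(u,t)=0$ if there is no such cell.

**Lemma 4.2.** *For each of the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, there are linear constraints (R3) linking $x_t$ to $z_t$ with the following properties. They do not depend on the node, and they can be built in time $T^{O(1)}$, with an exponent depending only on $K$ and $\Sigma$. With $x_0=0$:*

*(a) the faithful choice extends to a strategy satisfying (R3) and $\|x_t-x_{t-1}\|\le1$ for all $t$;*

*(b) every sequence $(x_t,z_t)_t$ satisfying (R3) obeys*
$$\|x_t-x_{t-1}\|\ge1+(1-\varepsilon)\sum_{1\le u<t-K}\delta(u,t)\qquad(t=1,\dots,T).\tag{4.1}$$

*Proof.* We treat $\|\cdot\|_1$ here and $\|\cdot\|_\infty$ in the Appendix.

The vector $x_t$ consists of $T$ parts $x_t(u)\in\mathbb R^{\Sigma^r}$. For $u>t$, require $x_t(u)=0$. For $u\le t$, require $x_t(u)$ to be a probability vector whose $j$-th marginal is $z_t(C)$, where $C$ is the cell of level $j$ containing $u$, for $j=1,\dots,r$.

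For (a), let $x_t(u)$ be the unit vector of $v_u$ for all $u\le t$. For (b), the part $u=t$ contributes 1 to the norm. Each part $u<t$ contributes at least $\delta(u,t)$, because taking a marginal does not increase the $\ell_1$ norm. □

**Proposition 4.3.** *Consider the instance defined by (R1)–(R3), for either norm, and let $\gamma=1+2r(1-\varepsilon)^3$.*

*If the formula is unsatisfiable, some feasible strategy has $\|x_t-x_{t-1}\|\le1$ in all periods and scenarios. If the formula is satisfiable, there is a scenario in which every feasible sequence of decisions satisfies $\sum_t\|x_t-x_{t-1}\|\ge\gamma T$.*

*Proof.* In the first case, (R2) always holds by Lemma 4.1, and Lemma 4.2(a) applies.

In the second case, consider the scenario that gives the letter $\sigma_i^*$ to the $i$-th cell of every block. Let $C$ be a cell in a block $B$, and let $t_C$ and $t_B$ be their last periods.

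If $t_C<t\le t_B$, then $C(u,t)=C$ for all $u\in C$. At least $|C|-K\ge(1-\varepsilon)|C|$ of these $u$ satisfy $u<t-K$. Summing (4.1) over $t$ and using the triangle inequality, we obtain
$$\sum_t\|x_t-x_{t-1}\|\ge T+(1-\varepsilon)^2\sum_B\sum_{C\text{ cell of }B}|C|\;\|z_{t_B}(C)-z_{t_C}(C)\|_1 .$$

By (R1), $z_{t_C}(C)=\mathbf e(\sigma_i^*)$ when $C$ is the $i$-th cell of $B$. By (R2) in period $t_B$ and Lemma 4.1, the inner sum is at least $2(1-\varepsilon)h\cdot|B|/h=2(1-\varepsilon)|B|$. The blocks of each of the $r$ levels partition the horizon, which gives the claim. □

An algorithm with factor $\alpha<\gamma$ therefore decides satisfiability. With ramping limits, the two cases give $\mathrm{OPT}=0$ and $\mathrm{OPT}(\alpha)=+\infty$. With ramping costs, they give $\mathrm{OPT}\le T$ and $\mathrm{OPT}(\alpha)>T$.

**Theorem 4.4.** *The following statements hold both for ramping limits and for ramping costs.*

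*(a) Every constant factor is NP-hard to obtain, even for bounded $W$.*

*(b) Under ETH, for fixed $r\ge1$, $\alpha<2r+1$ and $\eta>0$, factor $\alpha$ cannot be obtained in time $2^{O(T^{1/r-\eta})}N^{O(1)}$, even for bounded $W$.*

*(c) Under ETH, for fixed $\beta\ge1$, factor $\log T/(20\beta\log\log T)$ cannot be obtained in time $2^{O(\log^\beta N)}$.*

*Proof.* For (a) and (b), fix $r$ with $\alpha<2r+1$ and choose $K$ so that $\gamma>\alpha$. Then $W$ is bounded and the reduction takes polynomial time, which proves (a). For (b), we may assume $\eta<1/r$. Since $T\le\nu^{r+o(1)}$, we have $T^{1/r-\eta}=o(\nu)$, so the algorithm would contradict ETH.

For (c), take $K=2$ and $r=\lceil\nu^{1/(2\beta)}\rceil$, so that $\gamma=1+r/4$. For large $\nu$ we have $h\le\nu^2$, and hence
$$\log T\le2r\log\nu+2,\qquad\log\log T\ge\log r\ge\frac{\log\nu}{2\beta}.$$
It follows that $\log T/\log\log T\le5\beta r$, so the stated factor is smaller than $\gamma$. Moreover, $\log N=O(r\log\nu)$. Building the instance and running the algorithm would thus take time $2^{o(\nu)}$. □

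Part (b) is Theorem 1.1(b).

### 4.3. POLYNOMIAL TIME

For ramping limits, the dependence on $W$ in Theorem 3.4(b) is also necessary. Let $d$ bound the size of the data of one period, counting a single right-hand side.

**Theorem 4.5.** *Consider problems with ramping limits and $|U|\le(T+1)W$.*

*(a) Under SETH, for fixed $k\ge1$ and $0<\eta<1/k$, factor $T^{1/k-\eta}$ cannot be obtained in time $W^{k+1-\eta}(Td)^{O(1)}$.*

*(b) Under ETH, no factor $T^{o(1)}$ can be obtained in polynomial time.*

*(c) Under ETH, for fixed $\beta\ge1$, factor $(\log T)^\beta$ cannot be obtained in time $W^{o(\log T/\log\log T)}N^{O(1)}$.*

*Proof.* Take a CNF formula with $\nu$ variables and $\mu$ clauses. Split the variables into $k+1$ groups of size at most $\lceil\nu/(k+1)\rceil$. For an assignment $a$ of one group, let $\chi(a)\in\{0,1\}^\mu$ indicate the clauses that it satisfies.

Let $D\ge2$ be an integer. The horizon consists of $k$ phases, each followed by one separating period, and then a final period. Phase $j$ has length $L_j=D^{k+1-j}$. Throughout phase $j$, the node holds an assignment $a_j$ of group $j$. The layer of a separating period is a single node. In the final period, the node holds an assignment $a_{k+1}$ of the last group. Thus $W\le2^{\lceil\nu/(k+1)\rceil}$ and $|U|\le(T+1)W$.

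At most $2(1+D+\dots+D^{k-j})\le4L_j/D$ periods follow phase $j$. In particular, $D^k\le T\le3D^k$.

The decision is $x=(x^1,\dots,x^k)$ with $x^j\in\mathbb R^\mu$, and $x_0=0$. In the last period of phase $j$, we require $x^j=L_j\chi(a_j)$. In the final period, we require a vector $y\in\mathbb R^\mu$ with
$$y\ge\chi(a_{k+1}),\qquad L_jy\ge x^j\quad(j=1,\dots,k),\qquad\sum_{i=1}^\mu y_i\le\mu-1.$$
There are no other constraints.

Suppose that the formula is unsatisfiable. Increase $x^j$ by $\chi(a_j)$ in each period of phase $j$, and keep it fixed otherwise. The indicator $y$ of the satisfied clauses is feasible, so $\mathrm{OPT}=0$.

Suppose that the formula is satisfiable, and consider the scenario of a satisfying assignment. With ramps bounded by $\alpha$, each coordinate of $x^j/L_j$ changes by at most $4\alpha/D$ after phase $j$. Every $y_i$ is therefore at least $1-4\alpha/D$. If $\alpha<D/(4\mu)$, this violates the last constraint, so $\mathrm{OPT}(\alpha)=+\infty$.

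Any factor below $D/(4\mu)$ thus decides satisfiability. It remains to choose the parameters.

(a) Choose $D$ polynomial in $\mu$ with $D^\eta>12\mu$. Then $T^{1/k-\eta}\le3D^{1-\eta}<D/(4\mu)$. The running time would be $2^{(1-\eta/(k+1))\nu}$ up to a polynomial.

(b) Fix $k$ and take $D=(4\mu)^3$. For large $\mu$, the factor is at most $T^{1/(3k)}\le12\mu<D/(4\mu)$. A running time $N^c$ would solve 3-SAT in time $2^{c\nu/(k+1)}$ up to a polynomial, and $k$ is arbitrary.

(c) A 3-CNF formula has $\mu=O(\nu^3)$ distinct clauses. Take $k=\lfloor\sqrt\nu\rfloor$ and $D=\lceil\nu^{\beta+4}\rceil$. For large $\nu$, we have $(\log T)^\beta\le\nu^\beta<D/(4\mu)$. Also $\log T/\log\log T=O(k)$ and $N=2^{o(\nu)}$. The running time would be $2^{o(\nu)}$. □

On these graphs, Theorem 3.4(b) obtains factor $O(T^{1/(k+1)})$ from linear programs of size $W^{k+1}(Td)^{O(1)}$. The exponent of $W$ in this size is the one that appears in the time bound (a).

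### 4.4. TWO NEIGHBOURING MODELS

Another two-stage model, common in power systems [5], treats the whole trajectory as recourse chosen after the scenario is known. It replaces $\min_x\max_\omega$ in (1.2) by $\max_\omega\min_x$. This model turns out to be much harder to approximate than the multistage one.

**Proposition 4.6.** *For ramping limits and bounded $W$, the following tasks are NP-hard:*

*(a) obtaining factor $T^{1-\eta}$, for any fixed $0<\eta<1$, when the whole trajectory is recourse;*

*(b) obtaining any finite factor in the multistage problem, if each unit may have a limit in $\{0,1\}$ that depends on the period.*

*Proof.* Use Lemma 4.1 with $\varepsilon=1/2$. The decision has parts $x(1),\dots,x(h)\in\mathbb R^\Sigma$, and $x_0=0$.

(a) Let $T=L+h$, where $L\ge h$ is polynomial in $h$ and $L^\eta>4h$. In period $L+i$ the node holds an arbitrary letter $\sigma_i$, and we require $x(i)=L\,\mathbf e(\sigma_i)$. In period $T$ we also require $x/L\in P^h$ and $f(x/L)\le1/2$.

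If the formula is unsatisfiable, a planner who knows the scenario reaches the required point during the first $L$ periods and stays there. If it is satisfiable, the scenario $\sigma^*$ forces $f(x_T/L)\ge1-\alpha h/L$. This exceeds $1/2$ for $\alpha=T^{1-\eta}\le2L^{1-\eta}$.

(b) Let $T=h$, and allow $x(i)$ to change only in period $i$, where it must equal $\mathbf e(\sigma_i)$. Require $x_T\in P^h$ and $f(x_T)\le1/2$. For every $\alpha\ge1$, this instance is feasible exactly when the formula is unsatisfiable. □

Part (b) shows that the time-invariance assumed in (iii) cannot simply be dropped.

## 5. APPLICATION TO ENERGY MANAGEMENT WITH MANY UNITS

Let $x_t$ list the outputs of $n$ units with symmetric, time-invariant ramping limits. Capacities, convex piecewise linear production costs, linear network constraints and market transactions can all be included in (1.1). If sales can make the cost of a period negative, we add a constant to it. Theorem 3.4 then applies without aggregating the units.

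In practice a unit can traverse its range in few periods. This number can replace the horizon in the guarantee.

**Corollary 5.1.** *Consider ramping limits, and an integer $2\le\tau\le T$. Suppose that $\|x-x'\|_\infty\le\tau$ whenever each of $x,x'$ equals $x_0$ or has finite cost on some arc. For $1\le r\le\lceil\log\tau\rceil$, factor $2r+1$ can be obtained in time $W^{O(r\tau^{1/r})}N^{O(1)}$.*

*Proof.* Modify family (a) as follows. Take $D=\lceil\tau^{1/r}\rceil$ and $\theta\in\{0,\dots,D^r-1\}$, and allow levels up to $r$. A period of level $r$ receives parent 0 and, in (3.2), the value $\ell_t=\tau$. The other periods are treated as before.

Condition (3.1) still holds, and the depth is at most $rD+1$. The mean of $\ell_t$ is at most $2r+\tau D^{-r}\le2r+1$.

Since $\rho$ takes only the values 0 and $+\infty$, the proof of Proposition 3.2 needs only the finiteness of the $\rho$-terms, and no bound on congestion. For levels below $r$, finiteness follows from (3.4). For level $r$, it follows from the assumption, applied to $\xi(S_t)$ and $\xi(S_{t-1})$. The averaging argument of Theorem 3.4 is unchanged. □

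We add two remarks.

a) *Improving a two-stage plan within the true limits.* Let $\bar x$ be a fixed production schedule that uses at most a fraction $1-\eta$ of the ramping limits, where $0<\eta\le1$, and has finite worst-case cost $\bar C$. Let $x$ be the strategy computed with factor $\alpha$. The strategy $(1-\eta/\alpha)\bar x+(\eta/\alpha)x$ respects the true limits. By convexity, its worst-case cost is at most
$$\bar C-\frac\eta\alpha(\bar C-\mathrm{OPT}).$$
Moreover, $Z\le\mathrm{OPT}$ gives a computable upper bound $\bar C-Z$ on the loss of $\bar x$ against the best strategy. A comparison of the kind made in [17] can thus be certified in any dimension.

b) *Expected costs.* Suppose that scenarios are generated by a given Markov chain on $G$, with positive probabilities on all arcs, and replace the maximum in (1.2) and (3.2) by an expectation. The chain induces a single positive flow on $G_p$, so Step 1 of Proposition 3.2 applies directly. Theorem 3.4 therefore holds for this stochastic problem too, with the bound $Z$ on the expected cost.

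## CONCLUSIONS

Under state-space representable uncertainty, multistage problems coupled by symmetric, time-invariant ramping can be approximated by two-stage problems with a loss that does not depend on the dimension. Under ETH, the resulting trade-off is optimal in the exponent of $T$ for every constant factor, and optimal in order of magnitude in quasi-polynomial time.

Several questions remain. The lower bounds use general linear constraints within each period, so better factors may be possible for a single-bus system. Theorem 4.5 concerns ramping limits only, and we do not know whether ramping costs admit a polylogarithmic factor in polynomial time for unbounded $W$. Storage balance equations and integer commitment decisions are outside the model treated here.

## APPENDIX: CONSTRUCTION OF THE LINKING CONSTRAINTS FOR RAMPING LIMITS

We prove Lemma 4.2 for the norm $\|\cdot\|_\infty$.

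A *program* is a sequence $\psi=(C_u,g_u)_{u=1,\dots,T}$, where $C_u$ is a cell that begins no later than period $u$, and $g_u\in\{-1,1\}^\Sigma$. The decision vector has one coordinate for each program in a family $\Psi$ specified below. The constraints (R3) are
$$x_t(\psi)=\sum_{u\le t}\langle g_u,z_t(C_u)\rangle\qquad(\psi\in\Psi).$$
They imply
$$x_t(\psi)-x_{t-1}(\psi)=\langle g_t,z_t(C_t)\rangle+\sum_{u<t}\langle g_u,\,z_t(C_u)-z_{t-1}(C_u)\rangle.\tag{A.1}$$
Under the faithful choice, the vector of a cell does not change after the cell has begun. The sum in (A.1) then vanishes, which proves (a).

Call a program *idle* in period $u$ if $C_u$ is the first cell of level 1 and $g_u$ is the all-ones vector. An idle period $u$ contributes 1 to (A.1) if $u=t$, and 0 if $u<t$. The family $\Psi$ contains the program that is always idle. This proves (4.1) for $t\le K+1$.

Fix $t>K+1$. Going backwards from $t-1$, divide the integers into consecutive intervals $I_0,I_1,\dots$ with sizes
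$$m_0=K,\qquad m_{i+1}=m_i+\lfloor m_i/K\rfloor.$$
Stop at the interval $I_\Lambda$ that contains 1. This last interval may also contain nonpositive integers, for which $C(u,t)$ is undefined and we set $\delta(u,t)=0$. We have
$$(1+\varepsilon/2)m_i\le m_{i+1}\le(1+\varepsilon)m_i.$$
Hence $\Lambda=O(K\log T)$ and $m_{i-1}\ge(1-\varepsilon)m_i$.

For $\vartheta\in[0,1)$ and $i=1,\dots,\Lambda$, let $u_i$ be the element of rank $\lfloor\vartheta m_i\rfloor+1$ in $I_i$. For each choice of sign vectors $g^1,\dots,g^\Lambda$, include the following program in $\Psi$. It equals $(C(u_i,t),g^i)$ throughout $I_{i-1}$ whenever $C(u_i,t)$ is defined, and it is idle in all other periods. This is a valid program, since $C(u_i,t)$ contains $u_i$, which precedes $I_{i-1}$.

As $\vartheta$ varies, at most $\sum_im_i=O(T)$ different tuples $(u_i)$ arise. There are $2^{|\Sigma|\Lambda}=T^{O(K|\Sigma|)}$ choices of signs. The family $\Psi$, taken over all $t$, therefore has polynomial size and can be listed in polynomial time.

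For a given $\vartheta$, choose $g^i$ to agree with the signs of $z_t(C(u_i,t))-z_{t-1}(C(u_i,t))$. Then (A.1) gives
$$\|x_t-x_{t-1}\|_\infty\ge1+\sum_{i=1}^\Lambda m_{i-1}\,\delta(u_i,t)\ge1+(1-\varepsilon)\sum_{i=1}^\Lambda m_i\,\delta(u_i,t).$$
When $\vartheta$ is uniform in $[0,1)$, each $u_i$ is uniform in $I_i$. The intervals $I_1,\dots,I_\Lambda$ cover all $u$ with $1\le u<t-K$. Averaging over $\vartheta$ thus yields (4.1). □
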